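# A Short Proof of Almost Optimal Energy-Efficient Cognitive Communications in Unknown Environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cognitive radio user picks $k$ of $K$ channels per timeslot, must meet a power budget on average, and is not told whether the channels are stochastic or jammed. Zhou, Hu, Jiang and Wu state that one exponential-weights learner has regret at most $4k\sqrt{nK\ln K}$ under jamming, polylogarithmic regret on stochastic channels, and budget violation $O(n^{3/4})$ in both cases. We give a short, self-contained proof of these bounds. The algorithm as printed does not satisfy them, so we change its power penalty and its exploration. The multiplier becomes an explicit formula and exploration follows a fixed schedule. The proof then needs no dual regret bound, projection, gap estimate, strictly feasible strategy or known horizon.

**Keywords:** Energy efficiency, cognitive radio, semi-bandits, long-term constraints.

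## I. Introduction

A secondary user of a shared spectrum has to learn which channels are good while limiting its power. Stochastic channels can be learned with polylogarithmic regret, whereas a jammer can force regret of order $\sqrt n$. Since the user cannot tell in advance which case it faces, one learner should handle both.

This is the main result of Zhou, Hu, Jiang and Wu [1], stated as their Theorem 1 (adversarial regime) and Theorem 7 (stochastic regime). Their argument combines exponential weights, a second online learner for a damped Lagrange multiplier, and exploration driven by estimated gaps. We keep only the first of these. Our contributions are as follows.

*1)* We prove the adversarial theorem, with its constant 4 and for every $n$, from the exponential-weights inequality and one telescoping sum. The multiplier is proportional to the overspent power (Rule A). This proof uses no concentration inequality.

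*2)* We prove both theorems for a single learner whose multiplier depends only on its current estimated overspend (Rule B). The best strategy may be tied, and the budget may be binding. The same argument gives the known-gap bound and, for a unique best strategy, the contaminated bound (Theorems 5 and 13 of [1]). This proof does not depend on the one for Rule A.

*3)* We show by examples that the printed algorithm violates the stated bounds, so a correct proof has to change it.

As in [1], the polylogarithmic bounds carry an instance-dependent additive constant. Ours depends on the mean powers as well as on the gaps. We do not treat the extensions in [1] to adaptive jammers, partial jamming and cooperating users.

Section II reviews related works. Sections III and IV give the model and the algorithm. Section V states the results and Section VI proves them. Section VII covers implementation, and Section VIII concludes.

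## II. Related Works

Exponential weights for bandits are due to Auer et al. [2]. Lemma 1 is the standard analysis with a decreasing learning rate [3], using the covering strategies and second-moment bound of György et al. [4]. Seldin and Slivkins [5] showed that extra exploration makes the loss estimates concentrate, which yields polylogarithmic regret. We follow that idea but omit their gap estimates. Sharper rates are known without a budget [6], [7].

The damped multiplier of [1] follows Mahdavi, Yang and Jin [8], from whom we also take the device of bounding regret plus squared violation. Rule A is a lazy dual update of the kind studied by Anderson, Iosifidis and Leith [9], and its quadratic potential comes from queueing control [10]. The point of our proof is that the decay of the multiplier's coefficient pays for the variance of the penalty, so no damping is needed.

Rule B combines the clipped multiplier of Yuan and Lamperski [11] with optimistic cost estimates, as used by Bernasconi et al. [12]. The latter project onto an estimated feasible set and obtain the better violation $\tilde O(\sqrt n)$ for $k=1$ and a known horizon. Recent work allows changing constraints under strict feasibility [13], [14]. These papers do not give polylogarithmic regret for stochastic bandit losses. That step is supplied here by Lemma 3 and the use of a vanishing slack, which we have not seen used for this purpose.

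## III. Problem Formulation

### A. Cognitive Communication Model

There are $K\ge2$ channels. A *strategy* is a set $i$ of $k$ channels, and there are $N=\binom Kk\le K^k$ strategies. A *mixture* is a distribution $u$ on strategies. For $x\in\mathbb R^K$, write
$$x(i)=\sum_{f\in i}x(f),\qquad x(u)=\sum_i u(i)\,x(i).$$

In slot $t$ the user picks a strategy $I_t$. For each $f\in I_t$ it then sees a loss $\ell_t(f)\in[0,1]$ (one minus the energy efficiency) and a power $P_t(f)\in[0,1]$. The pairs $(\ell_t,P_t)$ are independent across slots and independent of the user's coins. The vectors $P_t$ are identically distributed with unknown mean $P$.

Put $\mu_t=\mathbb E\ell_t$ and $L_n=\sum_{t\le n}\mu_t$. Let $\mathbb E_t$ denote expectation given the history before slot $t$.

### B. Constrained Regret Minimization

Given a budget $P_o\in[0,k]$, a strategy or mixture $u$ is *feasible* if $P(u)\le P_o$. We assume that one exists. Define
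$$R_n(u)=\mathbb E\sum_{t\le n}\ell_t(I_t)-L_n(u),\qquad V_n=\sum_{t\le n}\big(P_t(I_t)-P_o\big),$$
$$\mathrm{Regret}_n=\max_{u\text{ feasible}}R_n(u),\qquad \mathrm{Violation}_n=\mathbb E[V_n]_+ .$$

The quantity $\mathbf p_t^{\mathrm T}\tilde{\mathsf P}_t$ in the theorems of [1] equals $P_t(I_t)$. Replacing it by its conditional mean changes the violation by at most $k\sqrt n$, because the difference is a martingale with increments bounded by $k$.

### C. The Regimes of Wireless Environments

*1) Adversarial regime.* An oblivious jammer fixes an arbitrary loss sequence.

*2) Stochastic regime.* Here $\mu_t=\mu$ for all $t$. Let $\mathcal A$ be the set of strategies minimizing $\mu(i)$. Let $\Delta$ be the least excess mean loss of a strategy outside $\mathcal A$, or $1$ if there is none. The gap of a channel is $\Delta(f)=[\mu(f)-\mu_{(k)}]_+$, where $\mu_{(k)}$ is the $k$-th smallest mean. These are the gaps of [1] whenever at least $k$ channels share the least mean, which its channel-wise formula for the regret presupposes.

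*3) Contaminated stochastic regime.* Start from a stochastic instance in which exactly $k$ channels share the least mean, and fix $\zeta<1/2$ and an integer $\tau$. For every $t\ge\tau$, an oblivious jammer alters at most $\zeta t\Delta$ of the first $t$ losses of each best channel, and at most $\zeta t\Delta(f)$ of those of any other channel $f$.

## IV. The Modified AOEECC Algorithm

For each channel $f$, fix a covering strategy $i_f\ni f$. Given exploration parameters $\xi_t(f)\ge0$, set
$$\eta_t=\frac12\sqrt{\frac{\ln K}{tK}},\qquad B_t=k\sqrt{tK\ln K},$$
$$\varepsilon_t(f)=\min\Big\{\frac1{8K},\frac{\eta_t}4,\xi_t(f)\Big\},\qquad \gamma_t=\sum_f\varepsilon_t(f).$$

**Algorithm 1.** Start from $\Psi_0=0\in\mathbb R^K$. In slot $t=1,2,\dots$:

1. Form the mixture $q_t(i)\propto\exp(-\eta_t\Psi_{t-1}(i))$.
2. For each $f$, explore by playing $i_f$ with probability $\varepsilon_t(f)$. With the remaining probability $1-\gamma_t$, draw $I_t$ from $q_t$. Let $p_t$ be the resulting law of $I_t$, and let $\rho_t(f)=\sum_{i\ni f}p_t(i)$.
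3. Set $\tilde\ell_t(f)=\ell_t(f)\mathbf 1\{f\in I_t\}/\rho_t(f)$, and define $\tilde P_t$ from $P_t$ in the same way.
4. Set $\Psi_t=\Psi_{t-1}+\tilde\ell_t+\lambda_tQ_t$, using one of the following rules throughout.

**Rule A.** Take
$$Q_t=\tilde P_t,\qquad \lambda_t=\frac{[V_{t-1}]_+}{4B_t}.$$

**Rule B.** Let $\bar P_t(f)$ be the average of the $m_t(f)$ powers seen on channel $f$ before slot $t$, or $0$ if there are none. Take
$$w_t(f)=\sqrt{\frac{3\ln(2Kt)}{\max\{1,m_t(f)\}}},\qquad Q_t(f)=[\bar P_t(f)-w_t(f)]_+,$$
$$v_t=\big[Q_t(q_t)-P_o-t^{-1/4}\big]_+,\qquad \lambda_t=\frac{v_t}{2k^2\eta_t}.$$

The exponential weights, the loss estimates and the learning rate are those of [1].

## V. Performance Results

### A. Adversarial Regime

**Theorem 1** (Theorem 1 of [1]). Under either rule, for any $\xi_t(f)\ge0$, in every regime and for every $n$,
$$\mathrm{Regret}_n\le4k\sqrt{nK\ln K},\qquad \mathrm{Violation}_n=O(n^{3/4}).$$
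The implied constant depends only on $k$ and $K$.

### B. Stochastic Regime

Below, $C$ denotes a constant that depends on the instance but not on $n$. The violation bound of Theorem 1 holds throughout. We begin with the idealized case of known gaps.

**Theorem 2** (Theorem 5 of [1]). Use Rule B with $\xi_t(f)=80\ln(8t)/(t\Delta(f)^2)$, read as $\infty$ if $\Delta(f)=0$. Let $i_f$ have the least mean loss among strategies containing $f$. In the stochastic regime,
$$\mathrm{Regret}_n\le\sum_{f:\Delta(f)>0}\frac{80\ln^2(8n)}{\Delta(f)}+C .$$

**Theorem 3** (Theorem 7 of [1]). Use Rule B with $\xi_t(f)=\ln^2(8t)/t$. In the stochastic regime,
$$\mathrm{Regret}_n\le kK\ln^3(8n)+C .$$

Since gaps are at most $1$, this implies the bound $O(kK\ln^3 n/\Delta)$ of [1]. The learner of Theorem 3 knows only $K$, $k$ and $P_o$, and it also satisfies Theorem 1. Together the two theorems give the main result.

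### C. Contaminated Stochastic Regime

**Theorem 4** (Theorem 13 of [1], for a unique best strategy). The bound of Theorem 3 holds for the same learner in the contaminated regime.

### D. Further Discussion of the Printed Algorithm

**Proposition 5.** Consider Algorithm 1 of [1], with the multiplier started at zero and each penalized estimate entered in the slot where it is observed.

- (a) With $\xi\equiv0$, which Theorem 1 of [1] permits, some fixed instance has linear violation.
- (b) For any choice of $\xi$ and every large $n$, some instance with $K=2$ has violation $\Omega(n^{7/8})$.
- (c) With the tuning of Theorem 7 of [1], some fixed stochastic instance has regret $\Omega(\sqrt n)$.

## VI. Proofs of Regrets in Different Regimes

We quote two results, both needed only for Rule B.

- *Hoeffding's inequality.* An average of $m$ independent $[0,1]$ variables differs from its mean by more than $w$ with probability at most $2e^{-2mw^2}$.
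- *Chernoff's bound.* A sum of independent Bernoulli variables with total mean $M$ is below $M/2$ with probability at most $e^{-M/8}$.

Put $b_t=kK\eta_t=B_t/(2t)$, so that $\sum_{t\le n}b_t\le B_n$. Since $k\gamma_t\le b_t/4$,
$$x(p_t)\le x(q_t)+b_t/4\qquad\text{for all }x\in[0,1]^K. \tag{1}$$
Cauchy–Schwarz and $\gamma_t\le1/8$ give
$$\mathbb E_t\sum_iq_t(i)\tilde\ell_t(i)^2\le k\sum_f\frac{\sum_{i\ni f}q_t(i)}{\rho_t(f)}\le\frac87kK, \tag{2}$$
and the same holds for $\tilde P_t$.

**Lemma 1.** For any mixture $u$, we have $R_n(u)+\mathbb E\sum_{t\le n}D_t\le\frac72B_n$, where
$$D_t=\lambda_t\big(Q_t(q_t)-Q_t(u)\big)-\eta_t\lambda_t^2\sum_iq_t(i)Q_t(i)^2 .$$

*Proof.* Let $z_t=\tilde\ell_t+\lambda_tQ_t\ge0$ and
$$\Phi_t(\eta)=-\frac1\eta\ln\Big(\frac1N\sum_ie^{-\eta\Psi_t(i)}\Big).$$
From $\ln y\le y-1$ and $e^{-y}\le1-y+y^2/2$ for $y\ge0$,
$$\Phi_t(\eta_t)-\Phi_{t-1}(\eta_t)\ge z_t(q_t)-\frac{\eta_t}2\sum_iq_t(i)z_t(i)^2 .$$
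By the power-mean inequality $\Phi_t$ is nonincreasing in $\eta$, so $\Phi_t(\eta_t)\le\Phi_t(\eta_{t+1})$. Also $\Phi_0=0$ and $\Phi_n(\eta_n)\le\Psi_n(u)+(\ln N)/\eta_n$. Summing over $t$ gives
$$\sum_{t\le n}\big(z_t(q_t)-z_t(u)\big)\le\frac{\ln N}{\eta_n}+\sum_{t\le n}\frac{\eta_t}2\sum_iq_t(i)z_t(i)^2 . \tag{3}$$

Now use $\frac12z_t(i)^2\le\tilde\ell_t(i)^2+\lambda_t^2Q_t(i)^2$ and take expectations, noting that $\mathbb E_t\tilde\ell_t=\mu_t$. The term $(\ln N)/\eta_n$ is at most $2B_n$. The squared losses contribute at most $\frac87B_n$ by (2). Passing from $\mu_t(q_t)$ to $\mu_t(p_t)$ costs at most $\frac14B_n$ by (1). The total is less than $\frac72B_n$. ∎

### A. The Adversarial Regime

*Proof of Theorem 1 for Rule A.* Let $u$ be feasible and put $g_t=P_t(I_t)-P_o$. By (1), $P(q_t)-P(u)\ge\mathbb E_tg_t-b_t/4$. Together with (2) and $\lambda_t\le(1+\lambda_t^2)/2$, this gives
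$$\mathbb E_tD_t\ge\mathbb E_t[\lambda_tg_t]-2b_t\lambda_t^2-b_t/8 .$$

Let $W_t=[V_t]_+^2/(8B_t)$ and $W_0=0$. Since $[V_t]_+^2\le[V_{t-1}]_+^2+2[V_{t-1}]_+g_t+k^2$,
$$\lambda_tg_t-2b_t\lambda_t^2\ \ge\ W_t-\Big(1+\frac1{2t}\Big)\frac{[V_{t-1}]_+^2}{8B_t}-\frac{k^2}{8B_t}\ \ge\ W_t-W_{t-1}-\frac{b_t}4 .$$
The last step uses $(1+\frac1{2t})B_{t-1}\le B_t$ and $K\ln K\ge1$.

Summing over $t$ and applying Lemma 1,
$$R_n(u)+\frac{\mathbb E[V_n]_+^2}{8B_n}\le4B_n .$$
This contains the regret bound. Since $R_n(u)\ge-kn$, it also gives $\mathrm{Violation}_n\le\sqrt{8B_n(4B_n+kn)}=O(n^{3/4})$. ∎

*Proof of Theorem 1 for Rule B.* Call slot $t$ *good* if $|\bar P_t(f)-P(f)|\le w_t(f)$ for all $f$. In a good slot,
$$P-2w_t\le Q_t\le P . \tag{4}$$
The successive powers seen on a channel are i.i.d., because $I_t$ is chosen before $P_t$ is seen. Hoeffding's inequality, with a union bound over channels and sample sizes, shows that slot $t$ is bad with probability at most $(2Kt)^{-5}$.

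Let $u$ be any mixture with $P(u)\le P_o+n^{-1/4}$. In a good slot $t\le n$ with $\lambda_t>0$, (4) gives $Q_t(q_t)-Q_t(u)\ge v_t$. Hence, in every good slot,
$$D_t\ge\lambda_tv_t-\eta_t\lambda_t^2k^2=\frac{v_t^2}{4k^2\eta_t}.$$
In a bad slot this fails by at most $k\lambda_t\le1/(2\eta_t)\le2Kt$. The expected total shortfall is therefore at most $\sum_t(2Kt)^{-4}\le B_n/2$. By Lemma 1,
$$R_n(u)+\mathbb E\sum_{t\le n}\frac{v_t^2}{4k^2\eta_t}\le4B_n\qquad\text{whenever }P(u)\le P_o+n^{-1/4}. \tag{5}$$
This contains the regret bound.

For the violation it suffices, by Section III-B, to bound $\mathbb E\sum_t[P(p_t)-P_o]_+$. Bad slots contribute $O(1)$. In a good slot, (1) and (4) give
$$[P(p_t)-P_o]_+\le v_t+t^{-1/4}+b_t/4+2w_t(p_t).$$
The two middle terms sum to $O(n^{3/4})$. By (5), Cauchy–Schwarz and $\sum_{t\le n}\eta_t\le\sqrt n$,
$$\mathbb E\sum_{t\le n}v_t\le2kn^{1/4}\sqrt{4B_n+kn}=O(n^{3/4}).$$
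Finally, $w_t(p_t)=\mathbb E_tw_t(I_t)$, and summing channel by channel gives
$$\sum_{t\le n}w_t(I_t)\le2\sqrt{3\ln(2Kn)}\sum_f\sqrt{m_{n+1}(f)}\le2\sqrt{3kKn\ln(2Kn)}.\qquad∎$$

### B. The Stochastic Regime

We use the following property of the losses:
$$L_t(i)-L_t(a)\ge t\Delta\,\mathbf 1\{i\notin\mathcal A\}\qquad\text{for all }i,\ a\in\mathcal A,\ t\ge\tau. \tag{6}$$
It holds in the stochastic regime with $\tau=0$, and the proof of Theorem 3 uses nothing else about the losses.

Write $\tilde L_t=\sum_{r\le t}\tilde\ell_r$. Let $\sigma>0$ be the least value of $P(i)-P_o$ over infeasible strategies, or $1$ if there are none. Implied constants in this subsection are deterministic and may depend on the instance and on $\alpha$.

**Lemma 2.** Fix $a\in\mathcal A$ and $\alpha\in(0,1]$. Under the tuning of Theorem 2 or 3, with probability $1-O(s^{-5})$ every strategy $i$ satisfies
$$\tilde L_{s-1}(i)-\tilde L_{s-1}(a)\ge s\Big(\frac\Delta2\mathbf 1\{i\notin\mathcal A\}-\alpha\Big), \tag{7}$$
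$$P(i)-\alpha\le Q_s(i)\le P(i). \tag{8}$$

*Proof.* We may take $s$ large. Fix $f$ and put $\varepsilon=\varepsilon_s(f)$. The exploration rates are deterministic and nonincreasing, so $\rho_r(f)\ge\varepsilon$ for $r<s$. The martingale differences $X_r=\tilde\ell_r(f)-\mu_r(f)$ therefore satisfy $|X_r|\le1/\varepsilon$ and $\mathbb E_rX_r^2\le1/\varepsilon$.

For $\beta\in(0,1]$ and $\theta=\beta\varepsilon/2$, the bound $e^y\le1+y+y^2$ on $[-1,1]$ gives $\mathbb E_re^{\pm\theta X_r}\le e^{\theta^2/\varepsilon}$. By Markov's inequality,
$$\Pr\big(|\tilde L_{s-1}(f)-L_{s-1}(f)|>\beta s\big)\le2e^{-\beta^2s\varepsilon/4}.$$

For the channels with $\Delta(f)>0$ in Theorem 2, take $\beta=\Delta(f)/2$, which makes the right side $2(8s)^{-5}$. In all other cases $s\varepsilon/\ln s\to\infty$, so $\beta=\alpha/(4k)$ makes it $O(s^{-5})$.

On the left of (7), errors of the second kind total at most $\alpha s/2$. Errors of the first kind total at most
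$$\frac s2\sum_{f\in i}\Delta(f)\le\frac12\big(L_s(i)-L_s(a)\big),$$
as one sees by pairing the channels of $i\setminus a$ with those of $a\setminus i$. So the left side of (7) is at least $\frac12(L_s(i)-L_s(a))-k-\alpha s/2$, and (6) gives (7).

For (8), note that $m_s(f)$ is at least the number of earlier slots that explored $f$. That number is a sum of independent Bernoulli variables with total mean $\Omega(\ln^2s)$. By Chernoff's bound, $w_s(f)=O(1/\sqrt{\ln s})$ with probability $1-O(s^{-5})$. Now (4) gives (8). ∎

The next lemma shows that the penalty cannot hide the gap. The multiplier is positive only while some infeasible strategy has noticeable weight, and a small accumulated penalty already removes that weight.

**Lemma 3.** Under either tuning, if some $a\in\mathcal A$ is feasible, then $\sum_t\mathbb E\,q_t(\mathcal A^c)<\infty$.

*Proof.* Choose $\alpha\le\min\{1,\sigma/2\}$ with $\alpha(1+2k/\sigma)\le\Delta/4$. Let $t$ be large. Outside an event of probability $O(t^{-2})$, (7) and (8) hold in all slots of $[\sqrt t,t]$. Assume that they do.

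Put
$$Z_s(i)=\Psi_{s-1}(i)-\Psi_{s-1}(a),\qquad \Lambda=\sum_{\sqrt t\le r<t}\lambda_r,$$
so that $q_s(i)\le e^{-\eta_sZ_s(i)}$. Since $\lambda_r=O(\sqrt r)$, the penalties from slots before $\sqrt t$ change any $Z_s(i)$ by $O(t^{3/4})$. We claim that
$$\Lambda\le2\alpha t/\sigma+O(t^{3/4}). \tag{9}$$

If $\Lambda>0$, let $s$ be the last slot in $[\sqrt t,t)$ with $\lambda_s>0$. Then $P(q_s)\ge Q_s(q_s)>P_o+t^{-1/4}$. Hence some infeasible $i$ has $q_s(i)\ge t^{-1/4}/(kN)$, which forces $Z_s(i)\le O(\sqrt t\ln t)$.

On the other hand, (8) gives $Q_r(i)-Q_r(a)\ge\sigma/2$ for all $r\in[\sqrt t,t]$. Together with (7),
$$Z_s(i)\ge-\alpha t+\frac\sigma2(\Lambda-\lambda_s)-O(t^{3/4}).$$
Comparing the two bounds proves (9).

For any $j\notin\mathcal A$, (7) and (9) now give
$$Z_t(j)\ge t(\Delta/2-\alpha)-k\Lambda-O(t^{3/4})\ge t\Delta/4-O(t^{3/4}).$$
Thus $\mathbb E\,q_t(\mathcal A^c)\le Ne^{-\Omega(\sqrt t)}+O(t^{-2})$, which is summable. ∎

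*Proof of Theorems 2 and 3.* We may assume $n\ge\tau$.

*Case 1: some $a\in\mathcal A$ is feasible.* By (6), $\mathrm{Regret}_n=R_n(a)$, and all strategies in $\mathcal A$ have the same mean loss in each slot after $\tau$. Therefore
$$\mathrm{Regret}_n\le k\tau+k\sum_t\mathbb E\,q_t(\mathcal A^c)+\sum_{t\le n}\sum_f\varepsilon_t(f)\,[\mu_t(i_f)-\mu_t(a)]_+ .$$
The middle term is finite by Lemma 3. The bracket equals $\Delta(f)$ in Theorem 2 and is at most $k$ in Theorem 3. Both bounds follow from $\varepsilon_t(f)\le\xi_t(f)$ and $\sum_{t\le n}1/t\le\ln(8n)$.

*Case 2: no strategy in $\mathcal A$ is feasible.* Any feasible $u$ satisfies
$$P_o\ge(P_o+\sigma)\,u(\mathcal A)\ge P_o+\sigma-k\,u(\mathcal A^c).$$
So $u(\mathcal A^c)\ge\sigma/k$, and (6) gives $L_n(u)-L_n(a)\ge n\Delta\sigma/k$ for $a\in\mathcal A$.

Let $u'=(1-\theta)u+\theta a$ with $\theta=n^{-1/4}/k$. Then $P(u')\le P_o+n^{-1/4}$, so (5) applies to $u'$ and
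$$R_n(u)=R_n(u')-\theta\big(L_n(u)-L_n(a)\big)\le4B_n-n^{3/4}\Delta\sigma/k^2 .$$
The right side is bounded above in $n$. ∎

### C. Contaminated Stochastic Regime

*Proof of Theorem 4.* Each alteration changes a mean loss by at most $1$. For a best channel $f^*$, a channel $f$ that is not best, and $t\ge\tau$,
$$L_t(f)-L_t(f^*)\ge t\Delta(f)-\zeta t\Delta(f)-\zeta t\Delta\ge(1-2\zeta)t\Delta .$$
So (6) holds with $(1-2\zeta)\Delta$ in place of $\Delta$, and the proof of Theorem 3 applies. ∎

### D. The Printed Algorithm

*Proof of Proposition 5.* In [1] we have $\gamma_t\le\min\{1/2,K\eta_t\}$, and the multiplier rises by at most $\eta_t\sqrt{\gamma_t}\,P_t(I_t)$ per slot. Take $K=2$, $k=1$, constant losses $(0,1)$, constant powers $(\pi,0)$ and $P_o=\pi/2$.

For (a), take $\pi=1$. Then $\gamma_t=0$ and the multiplier stays at zero. For (b), take $\pi=n^{-1/8}/2$. Since $\eta_t\sqrt{\gamma_t}\le t^{-3/4}/4$, we get $\lambda_t\pi\le\pi^2n^{1/4}=1/4$ for all $t\le n$.

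In both cases the penalized loss is at most $1/4$ on channel 1 and equals $1$ on channel 2. Taking expectations in (3), with $u$ concentrated on channel 1, gives $\frac34\mathbb E\sum_tq_t(2)=O(\sqrt n)$. Exploration adds $O(\sqrt n)$ plays of channel 2. Hence $\mathbb EV_n\ge\pi(n/2-O(\sqrt n))$, which proves (a) and (b).

For (c), take $K=4$, $k=2$, zero powers, covering strategies $\{1,2\}$ and $\{3,4\}$, and constant losses $(0,1,0,1)$. The empirically best channel has estimated gap zero, so its parameter $\xi_t$ is infinite. Its covering strategy is then played with probability at least $\min\{1/8,\eta_t\}$. Each such play has excess loss $1$, so the regret is $\Omega(\sqrt n)$. ∎

## VII. Implementation Issues

The weight of a strategy is the product of the channel weights $e^{-\eta_t\Psi_{t-1}(f)}$. The usual dynamic program for elementary symmetric polynomials therefore samples from $q_t$ and computes its channel marginals in $O(kK)$ arithmetic operations. Given the marginals, either rule takes $O(K)$ further operations.

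## VIII. Conclusion

With an explicit multiplier, the adversarial guarantee of [1] follows from the exponential-weights inequality and a few further lines. The stochastic guarantee splits into two cases. If a best strategy is feasible, the accumulated penalty stays below the gap. If none is, the slack in the budget outweighs the cost of learning. We leave open whether an equally short proof can make the additive constant independent of the power margin $\sigma$.

## References

[1] P. Zhou, C. Hu, T. Jiang and D. Wu, "Almost optimal energy-efficient cognitive communications in unknown environments," arXiv:1507.08438, 2015.

[2] P. Auer, N. Cesa-Bianchi, Y. Freund and R. E. Schapire, "The nonstochastic multiarmed bandit problem," *SIAM J. Comput.*, vol. 32, 2002.

[3] S. Bubeck and N. Cesa-Bianchi, "Regret analysis of stochastic and nonstochastic multi-armed bandit problems," arXiv:1204.5721, 2012.

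[4] A. György, T. Linder, G. Lugosi and G. Ottucsák, "The on-line shortest path problem under partial monitoring," *J. Mach. Learn. Res.*, vol. 8, 2007.

[5] Y. Seldin and A. Slivkins, "One practical algorithm for both stochastic and adversarial bandits," *ICML*, 2014.

[6] Y. Seldin and G. Lugosi, "An improved parametrization and analysis of the EXP3++ algorithm for stochastic and adversarial bandits," *COLT*, 2017.

[7] J. Zimmert, H. Luo and C.-Y. Wei, "Beating stochastic and adversarial semi-bandits optimally and simultaneously," *ICML*, 2019.

[8] M. Mahdavi, T. Yang and R. Jin, "Efficient constrained regret minimization," arXiv:1205.2265, 2012.

[9] D. Anderson, G. Iosifidis and D. J. Leith, "Lazy Lagrangians with predictions for online learning," arXiv:2201.02890, 2022.

[10] M. J. Neely, *Stochastic Network Optimization with Application to Communication and Queueing Systems*. Morgan & Claypool, 2010.

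[11] J. Yuan and A. Lamperski, "Online convex optimization for cumulative constraints," *NeurIPS*, 2018.

[12] M. Bernasconi, M. Castiglioni, A. Celli and F. Fusco, "Beyond primal-dual methods in bandits with stochastic and adversarial constraints," *NeurIPS*, 2024.

[13] F. E. Stradi, K. Kalupahana, M. Castiglioni, A. Marchesi and N. Gatti, "Truly adapting to adversarial constraints in constrained MABs," arXiv:2602.14543, 2026.

[14] T. Si Salem, "Bandits in flux: Adversarial constraints in dynamic environments," arXiv:2601.19867, 2026.
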